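# Cask Strength: Counting the Bits a Convolution Must Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling a long convolution into a state-space model gives generation in constant memory, with memory counted in real numbers. We ask how many *bits* a given filter needs when any recurrence is allowed, including nonlinear and time-varying ones. For Gaussian white inputs we give two formulas, each valid for every filter.

The first counts the singular values above $\varepsilon 2^{j/2}$ in the $2^j$-column sections of the Hankel matrix. Each costs half a bit, up to a factor $1\pm\delta$ and a change of tolerance polynomial in the count. This yields exact asymptotics: the filter $1/t$ needs $(1+o(1))\ln^3(1/\varepsilon)/(3\pi^2\ln 2)$ bits.

The second loses only absolute constants, in both bits and tolerance. It expresses memory as the area under the distillation error curve plus the hyperbolic length of a tree spanning the poles.

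## 1 Introduction

Long convolution models can be served with a state of fixed size. Massaroli et al. [1] fit a state-space model (SSM) of order $d$ to each trained filter, choose $d$ from the Hankel singular values, and obtain $O(d)$ memory.

The precision those $d$ numbers need depends on the filter. A unit-energy mode with time constant $L$, rounded at every step, takes about $\log(1/\varepsilon)+\frac12\log L$ bits for output error $\varepsilon$. Must every mode pay the second term? Could a nonlinear recurrence pay less?

In this work, we compute the memory of a filter from the objects that distillation already inspects: Hankel spectra, error curves and poles.

**An exact rate.** Theorem 3.1 identifies the leading constant. It has three ingredients:

- **Target size:** we inspect Hankel sections of every dyadic width, with a threshold that grows with the width.
- **Converse:** we extract an approximate annihilator of the filter, of every length, from any finite-memory machine.
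- **Representation:** we store the state in a positional number system whose digits are refreshed at different rates.

**A law at every accuracy.** Theorem 3.1 is most informative at high precision. Theorem 4.1 covers all accuracies up to constants. It shows that nearby modes share the cost of a long time constant, and that hyperbolic distance measures how much they share.

## 2 Preliminaries and Related Work

Logarithms are binary, and $\log^+=\max(\log,0)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve absolute constants unless stated otherwise.

**Convolutions.** A filter is a real sequence $h=(h_t)_{t\ge1}\in\ell_2$. Its output is $y_t=\sum_{s=1}^t h_su_{t-s}$, where the inputs $u_t$ are independent standard Gaussians. We omit the passthrough $h_0u_t$, which needs no memory.

**State-space realization.** A stable SSM of order $d$ has filter $g_t=\mathsf C\mathsf A^{t-1}\mathsf B$, with $\mathsf A\in\mathbb C^{d\times d}$. Its poles, the eigenvalues of $\mathsf A$, lie in the open unit disc. It is *modal* if $g_t=\sum_iR_i\lambda_i^{t-1}$.

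### 2.1 Finite-Memory Generation

A *$B$-bit machine* has a state $M_t$ taking at most $2^B$ values, with $M_0$ fixed and
$$M_{t+1}=F_t(M_t,u_t),\qquad \hat y_t=G_t(M_t).$$
The measurable maps $F_t,G_t$ are arbitrary, and may depend on a random seed independent of the input. Only the state carried between steps is charged. The machine has error at most $\varepsilon$ if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E(y_t-\hat y_t)^2\le\varepsilon^2 .$$
We write $B(h,\varepsilon)$ for the least $B$ that achieves this.

### 2.2 Earlier Bounds

**Word lengths and orders.** Mullis and Roberts [2] relate optimal word lengths to Hankel singular values, for linear realizations rounded at every step. Creutzig et al. [3] study a single compression of the past of a linear system. Song [4] finds the number of states needed for power-law filters.

**Streaming.** Braverman, Garg and Woodruff [5] prove that approximating a sum of $n$ random signs takes $\Omega(\log n)$ bits; see [6] for several passes. Their information inequality is Lemma A.1(c) below. Feng and Meng [7] show that maintaining a sliding-window count under squared loss can cost order $\log n$ bits when describing it once costs $O(1)$. These are the closest lower bounds, and they concern particular filters.

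**Techniques.** We borrow subtractive dither [8], multirate filtering [9], heavy paths [10], determinant telescoping [11] and Crofoot's transform [12]. Lemma C.3 is in the spirit of the $L^p$ Hankel theory of [13].

## 3 Half a Bit per Singular Value

### 3.1 Minimal Memory

Let $\mathsf S_k=(h_{i+j-1})_{i\ge1,\,1\le j\le k}$ consist of the first $k$ columns of the Hankel matrix. Define
$$r_j(\varepsilon)=\#\{l:\sigma_l(\mathsf S_{2^j})>\varepsilon\,2^{j/2}\},\qquad N(h,\varepsilon)=\sum_{j\ge0}r_j(\varepsilon).$$
The sum is finite because $\|\mathsf S_k\|_F^2=o(k)$.

> **Theorem 3.1.** Let $h\in\ell_2$, $\varepsilon>0$, $0<\delta<1$ and $N=N(h,\varepsilon)$. Then
> $$B\big(h,\tfrac{\delta}{3}\varepsilon\big)\ge(1-\delta)\frac N2,\qquad B\big(h,(N+2)^{C/\delta^2}\varepsilon\big)\le(1+\delta)\frac N2 .$$

For fixed $\delta$, the two tolerances differ by $O(\log(N+2))$ bits of output precision.

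Some power of $N$ is unavoidable. A pure delay by $D>\varepsilon^{-2}>1$ steps has $N\asymp\varepsilon^{-2}$, yet needs $D$ bits at error $1/2$. Indeed, Lemma A.1(a,b) gives $K_{ii}\le K_{DD}\le 1/4$ for $i\le D$, and (d) with Hadamard's inequality gives $B\ge D$.

### 3.2 Deploying the Digits

The machine stores its state as a sum of *digits*, with higher digits refreshed less often. When a digit is rounded, most of the remainder is handed to the next digit down, written as a short fictitious input. Precision is therefore paid for once, and the costs of the digits telescope.

## 4 Area and Tree

Let $E_d(h)$ be the infimum of $\|h-g\|_2$ over stable SSMs of order $d$, with $E_0=\|h\|_2$. Let $\ell(\lambda_1,\dots,\lambda_d)$ be the length of a minimum spanning tree of $\{0,\lambda_1,\dots,\lambda_d\}$ in the hyperbolic metric $2|dz|/(1-|z|^2)$. Define
$$\mathcal A(h,\varepsilon)=\sum_{d\ge0}\log^+\frac{E_d(h)}{\varepsilon},\qquad \mathcal T(h,\varepsilon)=\inf\big\{d+\ell(\text{poles of }g)\big\},$$
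where the infimum runs over stable SSMs $g$ of any order $d$ with $\|h-g\|_2\le\varepsilon$.

> **Theorem 4.1.** For every $h\in\ell_2$ and $\varepsilon>0$, we have $B(h,\varepsilon)\ge\mathcal A(h,\varepsilon)$ and
> $$c\,(\mathcal A+\mathcal T)(h,C\varepsilon)\le B(h,\varepsilon)\le C\,(\mathcal A+\mathcal T)(h,c\varepsilon).$$

For instance, consecutive poles $(1-1/L)e^{\mathrm in/L}$, $|n|\le d$, lie at bounded hyperbolic distance. For $\varepsilon\le1$, any unit-energy filter with these poles runs in $O(d\log(2/\varepsilon)+\log L)$ bits. The whole bank pays for its time constant once.

## 5 Examples

**A power law.**

> **Corollary 5.1.** For $h_t=1/t$, as $\varepsilon\to0$,
> $$B(h,\varepsilon)\sim\frac{\ln^3(1/\varepsilon)}{3\pi^2\ln2}.$$

**A cluster of slow modes.**

> **Corollary 5.2.** Fix $d\ge1$ and $a>0$, and let $h_t=L^{-1/2}\sum_{n=1}^de^{-nt/L}$. As $L\to\infty$,
> $$\frac{B(h,L^{-a})}{\log L}\to da+\frac12+\frac12\sum_{l=1}^{d-1}\min\Big(1,\frac al\Big).$$

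Rounding all $d$ modes at every step gives the coefficient $da+d/2$. It is therefore asymptotically optimal exactly when $a\ge d-1$.

## 6 Conclusion

Hankel sections give the memory of a convolution with its leading constant. The distillation curve and the geometry of the poles give it up to constants at every accuracy. Both results concern one filter with white input and do not charge for arithmetic. We leave open correlated inputs, and a single formula with both a sharp constant and a bounded change of tolerance.

## References

1. S. Massaroli, M. Poli, D. Fu, et al. Laughing Hyena Distillery. NeurIPS 2023.
2. C. Mullis, R. Roberts. Synthesis of minimum roundoff noise fixed point digital filters. IEEE Trans. Circuits Syst., 1976.
3. F. Creutzig, A. Globerson, N. Tishby. Past-future information bottleneck in dynamical systems. Phys. Rev. E, 2009.
4. Y. Song. The cost of long memory. arXiv:2610.08816.
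5. M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS 2020.
6. M. Braverman et al. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.
7. P. Feng, C. Meng. Recursive memory for prediction and generation. arXiv:2611.13760.
8. L. Schuchman. Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol., 1964.
9. R. Crochiere, L. Rabiner. *Multirate Digital Signal Processing*. 1983.
10. D. Sleator, R. Tarjan. A data structure for dynamic trees. JCSS, 1983.
11. M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.
12. R. Crofoot. Multipliers between invariant subspaces of the backward shift. Pacific J. Math., 1994.
13. L. Baratchart, F. Seyfert. An $L^p$ analog to AAK theory for $p\ge2$. J. Funct. Anal., 2002.
14. V. Peller. *Hankel Operators and Their Applications*. 2003.
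15. S. Treil. The problem of ideals of $H^\infty$: beyond the exponent 3/2. arXiv:math/0702806.
16. D. Banjade, C. Holloway, T. Trent. A generalized Wolff's ideal theorem on certain subalgebras of $H^\infty(\mathbb D)$. arXiv:1310.4081.
17. B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. SIAM J. Matrix Anal. Appl., 2017.

---

# Supplementary Material

## A Machines

### A.1 Residual Covariances

> **Lemma A.1.** Suppose a $B$-bit machine has error at most $\varepsilon$. Then there are $k\times k$ matrices $0\preceq K_k\preceq I$, $1\le k\le\infty$, such that, with $K=K_\infty$ and $\kappa_k=(K_k)_{kk}$:
>
> (a) $\langle Kh,h\rangle\le\varepsilon^2$;
>
> (b) $K_{a+b}\succeq K_a\oplus K_b$ for $a<\infty$ and $b\le\infty$;
>
> (c) $\sum_k\log(1/\kappa_k)\le2B$;
>
> (d) every leading principal minor of $K$ is at least $4^{-B}$.

*Proof.* By Fatou's lemma, fix a seed for which the lower limit of the average squared error is at most $\varepsilon^2$. Add unseen inputs at negative times, with $M_t$ constant there. Including them in $y_t$ changes it by $o(1)$ in $L^2$.

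Put $U_{t,k}=(u_{t-1},\dots,u_{t-k})$ and
$$K_{t,k}=\mathbb E\operatorname{Cov}(U_{t,k}\mid M_{t-k},M_t).$$
Let $K_k$ be entrywise limits of the averages over $t<T$, along one subsequence attaining the lower limit. Part (a) holds because conditional expectation minimizes squared error.

For (b), conditioning also on $M_{t-a}$ reduces the expected covariance. Given the three states, the two input blocks obey separate constraints: each must drive its initial state to its final state. They are therefore conditionally independent, and $K_{t,a+b}\succeq K_{t,a}\oplus K_{t-a,b}$.

For (c), put $s=t-k$. The Gaussian maximum-entropy bound and data processing give
$$-\tfrac12\log(K_{t,k})_{kk}\le I(u_s;M_t\mid M_s)\le I(M_{s+1};M_t)-I(M_s;M_t).$$
The right side telescopes to at most $B$. For (d), apply the same entropy bound to $I(U_{t,k};M_t)\le B$. Both inequalities survive averaging, by concavity of $\log\det$. ∎

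### A.2 Rounding

To *round* $x\in\mathbb R^n$, draw $\zeta$ uniformly from $[-\frac12,\frac12)^n$ using the seed. Store the integer vector $z$ nearest to $x+\zeta$, and use $z-\zeta=x+\omega$. The error $\omega$ is uniform on the centred unit cube, and independent of the inputs and all earlier randomness.

Call the inputs and the coordinates of these errors *sources*. They are independent, centred and $1$-sub-Gaussian. The *gain* of a vector that is linear in the sources is the operator norm of that linear map. For vectors with disjoint sources, the squared gain of the sum is at most the sum of the squared gains.

If $X$ has gain at most $1$ and lies in a fixed $n$-dimensional space, then
$$\mathbb E\|X\|^2\le n,\qquad \Pr(\|X\|>b)\le2^{n/2}e^{-b^2/4}.\tag{A.1}$$
The second bound follows from $\mathbb Ee^{\|X\|^2/4}=\mathbb Ee^{\langle G,X\rangle/\sqrt2}\le2^{n/2}$, with $G$ an independent standard Gaussian.

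Our machines restart at fixed times, which divide time into *epochs*. If a range test fails, the machine enters one extra state and outputs zero until the restart. If this has probability at most $p$ per epoch, Cauchy–Schwarz shows that it adds at most $\sqrt{3p}\,\|g\|_2^2$ to the squared error for the filter $g$.

## B Proof of Theorem 3.1

Let $A$ be the backward shift on $\ell_2$, so that $\mathsf S_k=[h,Ah,\dots,A^{k-1}h]$. Then $\|\mathsf S_{2k}\|^2\le2\|\mathsf S_k\|^2$. Hence the scales with $r_j\ge1$ form an initial interval $j<j_0$, with $j_0\le N$.

### B.1 Lower Bound

Take a $B$-bit machine with error at most $\varepsilon$, and let $s=3/\delta$. We show that $2B\ge(1-3/s)N(h,s\varepsilon)$, which is the claim after rescaling $\varepsilon$.

By Lemma A.1(b), $K\succeq0_a\oplus K_k\oplus K_k\oplus\cdots$ for $0\le a<k$. Testing on $h$ and summing over $a$ gives $\operatorname{tr}(\mathsf S_kK_k\mathsf S_k^\top)\le k\varepsilon^2$.

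The matrix $W_k=K_k-K_{k-1}\oplus0$ is positive semidefinite and has the same last column as $K_k$. So $v_k=K_ke_k/\sqrt{\kappa_k}$ satisfies $v_kv_k^\top\preceq W_k\preceq I$, and its last entry is $\sqrt{\kappa_k}$. Since the $W_k$ telescope,
$$\sum_{i\le k}\|\mathsf S_iv_i\|^2\le k\varepsilon^2.\tag{B.1}$$

Let $G=I+\mathsf S_k^\top\mathsf S_k/\mu$ and $D_k(\mu)=\log\det G$, with $D_0=0$. Cauchy–Schwarz gives $\kappa_k\le(G^{-1})_{kk}\,v_k^\top Gv_k$. By Cramer's rule,
$$\log\frac1{\kappa_k}\ge D_k(\mu)-D_{k-1}(\mu)-\frac{\log e}{\mu}\|\mathsf S_kv_k\|^2 .$$

Use $\mu_j=s\varepsilon^22^j$ for $2^{j-1}<k\le2^j$, and sum over the scales $j<j_0$ at which $r_j(s\varepsilon)\ge1$. Lemma A.1(c), (B.1) and summation by parts give
$$2B\ge\sum_{j<j_0}\Big(D_{2^j}(\mu_j)-D_{2^j}(2\mu_j)-\frac{\log e}{s}\Big).$$
A singular value with $x=\sigma^2/\mu_j$ contributes $\log\frac{1+x}{1+x/2}\ge0$. If it is counted by $r_j(s\varepsilon)$, then $x>s$ and it contributes at least $1-(\log e)/s$. Since $r_j\ge1$ and $2\log e<3$, the bound follows. ∎

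### B.2 Upper Bound

We construct a machine with $(1+C\delta)N/2$ bits; rescaling $\delta$ gives the statement. If $N=0$, then $\|h\|_2\le\varepsilon$ and we output zero.

**Parameters.** Put
$$m=\lceil\delta^{-1}\log(N+2)\rceil,\qquad R=2^m,\qquad \Gamma=3R(N+2).$$
By pigeonhole, some $\varepsilon'=\Gamma^n\varepsilon$ with $0\le n<\lceil1/\delta\rceil$ satisfies
$$N(h,\varepsilon')-N(h,\Gamma\varepsilon')\le\delta N.\tag{B.2}$$
For an offset $o\in\{1,\dots,m\}$, chosen last, let $L_0=1$, $L_i=2^oR^{i-1}$ and $\theta_i=\varepsilon'\sqrt{2L_i}$. Let $J\ge1$ be least with $\|\mathsf S_{2L_{J+1}}\|\le\theta_{J+1}$. Then $J\le N+1$.

**The machine.** The exact state obeys $x_t=Ax_{t-1}+hu_{t-1}$, and $y_t$ is its first coordinate. We approximate it by a sum of digits $\xi_1+\dots+\xi_J$.

At time $t$, apply $A$ to all digits. Let $p\le J$ be largest with $L_{p-1}\mid t$, and collect $v=hu_{t-1}+\xi_1+\dots+\xi_p$. If $L_J\mid t$, including at $t=0$, restart by setting $v=0$. Then *refresh* the digits $i=p,\dots,1$ in turn:

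1. Put $k=L_i+(t\bmod L_i)$. Let $Q$ project onto the span $Y$ of the left singular vectors of $\mathsf S_k$ with singular value above $\theta_i$.
2. Put $G=\mathsf S_{L_{i-1}}$ if $i>1$, and $G=0$ if $i=1$. On $Y$, define $\Xi=QGG^\top Q+\theta_i^2I$.
3. Round $\Xi^{-1/2}Qv$ in an orthonormal basis of $Y$, obtaining $\xi_i=Qv+\Xi^{1/2}\omega$.
4. Pass down the carry $v=-G\alpha$, where $\alpha=G^\top\Xi^{-1/2}\omega$.

Only the integer vectors from step 3 are stored. Their dimensions sum to at most $N$.

We have $\|\alpha\|\le\|\omega\|$ and $\|(I-Q)G\|\le\theta_i$. Therefore
$$\gamma:=\Xi^{1/2}\omega-G\alpha=\theta_i^2\Xi^{-1/2}\omega-(I-Q)G\alpha$$
has gain at most $2\theta_i$. A refresh that receives $v$ injects the error $\gamma-(I-Q)v$ into the state.

**Drift.** A *block* of digit $i$ is an interval $[t_0,t_0+L_i)$ with $L_i\mid t_0$. Its sources are its inputs, its rounding errors from digits up to $i$, and the rounding error of digit $i+1$ at $t_0$. Different blocks of digit $i$ have disjoint sources.

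Let $v_n$ be the value received by digit $i$ at $t=t_0+nL_{i-1}$. At $t=t_0+L_i$, let it instead be the collected sum of the new input term and the digits up to $i$. In exact arithmetic it would be
$$X_n=\mathsf S_{L_i+t-t_0}(u_{t-1},\dots,u_{t_0},-\alpha),$$
where $\alpha$ comes from the carry received at $t_0$ and is zero for $i=J$. The vector in parentheses has gain at most $1$.

The drift $D_n=v_n-X_n$ satisfies $D_0=0$ and
$$D_{n+1}=A^{L_{i-1}}\big(Q_nD_n-(I-Q_n)X_n+\gamma_n\big)+D_n'.$$
Here $D_n'$ is the final drift of the corresponding block of digit $i-1$, and is zero for $i=1$.

The $D'_n$ have disjoint sources, $A$ and $Q_n$ are contractions, and $(I-Q_n)X_n$ has gain at most $\theta_i$. So the largest drift gain $e_i$ obeys $e_i\le\sqrt R\,e_{i-1}+3R\theta_i$, with $e_0=0$. Consequently
$$e_i\le3Ri\,\theta_i\le\Gamma\theta_i .$$

**Error.** Each injection of digit $i$ has gain at most $2\Gamma\theta_i$. The value discarded at a restart has gain at most $(\sqrt R+\Gamma)\theta_J$, and we count it as one more injection of the finished block of digit $J$.

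Every injection lies in a fixed space of dimension at most $2N+1$, and it perturbs the subsequent outputs by its own coordinates. A block has at most $R+1$ injections. Different blocks are independent and centred. By (A.1), digit $i$ contributes mean squared error at most
$$(R+1)^2(2N+1)\,4\Gamma^2\theta_i^2/L_i.$$
The triangle inequality over digits gives error at most $C\Gamma^3\varepsilon'\le(N+2)^{C/\delta^2}\varepsilon$.

**Range.** On $Y$, let $\Sigma=Q\mathsf S_k\mathsf S_k^\top Q+\Gamma^2\theta_i^2I\succeq\Xi$. Then $\Sigma^{-1/2}Qv$ has gain at most $2$. We test that its norm is at most $b=C(N+1)$.

If anything is stored, then $L_J\le2^N$. Also $\|h\|_2^2\le2^N\varepsilon'^2$. By (A.1) and a union bound over an epoch, failures add at most $\varepsilon'^2$ to the squared error.

Let $n=\dim Y$. The unit cubes around the admissible integer vectors lie in the image of a ball of radius $b+2\sqrt n$ under $\Xi^{-1/2}\Sigma^{1/2}$. So there are at most $(Cb)^n(\det\Sigma/\det\Xi)^{1/2}$ such vectors.

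**Bits.** Define
$$f(a,j)=\sum_l\log^+\frac{\sigma_l(\mathsf S_{2^a})}{\varepsilon'2^{j/2}},$$
and write $2L_i=2^j$. We bound $\det\Sigma$ using $\sigma_l(\mathsf S_k)\le\sigma_l(\mathsf S_{2^j})$. We bound $\det\Xi$ using $\sigma_l(QG)^2+\theta_i^2\ge\max(\sigma_l(G),\theta_i)^2$. Digit $i$ then costs at most
$$f(j,j)-\mathbf 1_{i>1}f(j-m-1,j)+\big(r_j(\varepsilon')-r_j(\Gamma\varepsilon')\big)\log\Gamma+Cr_j(\varepsilon')\log(N+2)$$
bits. The last term also absorbs the failure state, and the whole expression vanishes for $i>J$.

Sum over all $m$ offsets, so that each $j\ge2$ occurs once. Since
$$f(j,j)-f(j,j+m+1)\le\tfrac{m+1}2r_j(\varepsilon'),$$
the total is at most $\frac{m+1}2N+\delta N\log\Gamma+CN\log(N+2)$, by (B.2). As $\log\Gamma\lesssim m$, some offset uses at most $(1+C\delta)N/2$ bits. ∎

## C Proof of Theorem 4.1

### C.1 Hardy Spaces and Hyperbolic Geometry

Identify $h$ with $\sum_th_tz^{t-1}\in H^2$, and let $T_f$ denote multiplication by $f$. The filters with poles $\lambda_1,\dots,\lambda_d$ form the space $\mathcal K_\Psi=H^2\ominus\Psi H^2$, where $\Psi$ is the Blaschke product with zeros $\bar\lambda_i$. The distance from $h$ to this space is $\|T_\Psi^*h\|$. Conjugation does not change $\ell$.

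We use two published theorems.

- **Adamyan–Arov–Krein** [14, Ch. 4]. Let $\psi\in L^\infty$, and let $P_-$ project onto $L^2\ominus H^2$. Suppose $v\mapsto P_-(\psi v)$ has norm at most $s$ on a subspace of $H^2$ of codimension at most $d$. Then $\inf\|\psi-f/\Psi\|_\infty\le s$, over $f\in H^\infty$ and Blaschke products $\Psi$ of degree at most $d$.
- **Wolff's ideal theorem** [15, Thm. 0.1; see 16, Remark 1, for the uniform bound]. Let $F$ be a countable row of analytic functions with $\|F\|\le1$ on the disc. If $f$ is analytic and $|f|\le\|F\|^3$, then $f=FG$ for an analytic column with $\|G\|\le C$. In particular, $\|T_f^*h\|\le C\|T_F^*h\|$.

A *box* of level $j$ is a set $\{re^{\mathrm i\theta}:\theta\in I,\ 1-2^{-j}\le r<1\}$, where $I$ is a half-open dyadic arc of length $2\pi2^{-j}$. Its *cell* is the box minus its two children. Cells have bounded hyperbolic diameter, and measure $\asymp1$ for $d\mu=dA/(1-|z|^2)^2$. Let $\tau(X)$ be the number of boxes meeting $X$.

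For scalar or vector-valued $F\in H^2$,
$$\mu\{(1-|z|^2)\|F(z)\|^2>s\}\lesssim\|F\|_2^2/s.\tag{C.1}$$
Indeed, each ray contributes at most $F^*(\theta)^2/(2s)$, where $F^*$ is the radial maximal function, and $\|F^*\|_2\lesssim\|F\|_2$.

> **Lemma C.1.**
>
> (a) For a list $\Lambda$ of $n\ge1$ points, $n+\ell(\Lambda)\asymp n+\tau(\Lambda)$.
>
> (b) If $0\in X$, its closed hyperbolic convex hull $\Omega$ has $\tau(\Omega)\lesssim\tau(X)$.
>
> (c) If $\Psi$ is a Blaschke product with $n\ge1$ zeros $\Lambda$, then $Y=\{|\Psi|\le\frac12\}$ has $\mu(Y)\lesssim n$ and $\tau(Y)\lesssim n+\tau(\Lambda)$.

*Proof.* We first show that if $Y$ meets $q$ cells, and each of its points is joined to $X$ by a path in $Y$, then
$$\tau(Y)\le3(\tau(X)+2q).\tag{C.2}$$
Take a box meeting $Y$, together with its two neighbours at the same level. Suppose none of the three meets $X$, and none of their cells meets $Y$. A path to $X$ must then cross an entire neighbour sideways, meeting both its children. That neighbour is a branching vertex in the tree of boxes meeting $Y$. This tree has at most $q$ leaves, hence fewer than $q$ branching vertices, which proves (C.2).

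(a) A geodesic spanning tree meets $\lesssim n+\ell$ cells, so (C.2) with $X=\{0\}$ gives one direction. Conversely, choose a point in the cell of each box meeting $\Lambda$, using $0$ for the root. Join it to its parent's point and to the points of $\Lambda$ in that cell. These edges have bounded length, and shortcutting a traversal gives $\ell\lesssim n+\tau$.

(b) Every point $y$ of the hull lies in a triangle with vertices $0,x,x'\in X$. Hyperbolic triangles are thin, so $y$ is within bounded distance of a side through $0$, say $[0,x]$. The same holds for limit points. If $y$ lies in a box of level $j$, then $x$ is within Euclidean distance $C2^{-j}$ of both that box and the circle. Charge the box to the box of level $\max(0,j-C')$ containing $x$. Each box is charged a bounded number of times.

(c) If $F$ lists an orthonormal basis of $\mathcal K_\Psi$, then $(1-|z|^2)\|F(z)\|^2=1-|\Psi(z)|^2$. By Schwarz–Pick, this is at least $c$ on every cell meeting $Y$. So (C.1) bounds the number of these cells by $Cn$. Lifting the segment from $\Psi(z)$ to $0$ joins $z\in Y$ to a zero within $Y$. Now apply (C.2). ∎

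> **Lemma C.2 (Moving poles).** Let $\Phi$ be an analytic row with $\|\Phi\|\le1$. Let $\Omega$ be closed and hyperbolically convex, containing $0$ and $\{\|\Phi\|\le\frac14\}$. For every Blaschke product $\Psi$ of degree $d$ there is one, $\Psi^\sharp$, of degree $3d$ with zeros in $\Omega$, such that
> $$\|T_{\Psi^\sharp}^*h\|\lesssim\|T_\Phi^*h\|+\|T_\Psi^*h\|.$$

*Proof.* Move each zero to its nearest point of $\Omega$, obtaining $\Psi_1$. This does not increase its distance to any point of $\Omega$, so $|\Psi_1|\le|\Psi|$ there. Elsewhere $|\Psi_1|\le1\le4\|\Phi\|$. Apply Wolff's theorem to $F=(\Phi,\Psi)/\sqrt2$ and $f=(\Psi_1/6)^3$, and take $\Psi^\sharp=\Psi_1^3$. ∎

### C.2 Lower Bound

Take a $B$-bit machine with error at most $\varepsilon$. If $B=0$, then $\|h\|_2\le\varepsilon$ and there is nothing to prove, so assume $B\ge1$.

By Lemma A.1(b), $K-T_zKT_z^*\succeq0$. Write it as $\sum_l\varphi_l\varphi_l^*$ and put $\Phi=(\varphi_l)$. Testing on the normalized kernel $\hat k_\lambda=\sqrt{1-|\lambda|^2}/(1-\bar\lambda z)$, and then summing over shifts, gives
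$$\|\Phi(\lambda)\|^2=\langle K\hat k_\lambda,\hat k_\lambda\rangle\le1,\qquad K=T_\Phi T_\Phi^*,\qquad\|T_\Phi^*h\|\le\varepsilon .$$

> **Lemma C.3.** $\mathcal A(h,\varepsilon)\le B$.

*Proof.* By Lemma A.1(d), $I-K$ is trace class. The lowest eigenvalues $q_1\le q_2\le\cdots$ of $K$ satisfy $\prod_dq_d\ge4^{-B}$. It suffices to prove $E_d\le\varepsilon/\sqrt{q_{d+1}}$.

Let $e=T_\Phi^*h$. For $\eta>0$, take an outer function $w$ with $|w|^2=\|e\|^2+\eta(1+|h|^2)$ on the circle, and set $\psi=\bar z\bar h/w\in L^\infty$. Write $Jf=\bar z\bar f$ and $\mathsf Hv=P_-(\psi v)$. For a polynomial $p$ we have $J\mathsf H(wp)=T_p^*h$, and hence
$$\|K^{1/2}J\mathsf H(wp)\|=\|T_p^*e\|\le\|wp\| .$$
The functions $wp$ are dense in $H^2$. So $\mathsf H$ has norm at most $q_{d+1}^{-1/2}$ on those $v$ for which $J\mathsf Hv$ is orthogonal to the first $d$ eigenvectors of $K$.

For any Blaschke product $\Psi$ and $f\in H^\infty$,
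$$\|T_\Psi^*h\|=\|P_-(\psi\Psi w)\|\le\|\psi-f/\Psi\|_\infty\|w\|_2.$$
Apply the Adamyan–Arov–Krein theorem and let $\eta\to0$. ∎

> **Lemma C.4.** The set $X=\{\|\Phi\|\le\frac14\}$ has $\tau(X)\lesssim B$.

*Proof.* Let $k=2^j\ge2$, and suppose a box of level $j+5$ contains $\lambda\in X$. Put $v=(\bar\lambda^s)_{s<k}$. Testing $K\succeq K_k\oplus K$ on $(\bar\lambda^s)_{s\ge0}$ gives $\|K_k^{1/2}v\|\le\|v\|/4$.

For $\theta$ in the arc of the box, the unit vector $e_\theta=k^{-1/2}(e^{-\mathrm is\theta})_{s<k}$ is within $1/4$ of $v/\sqrt k$. So $\|K_k^{1/2}e_\theta\|\le1/2$. Let $e'_\theta$ be $e_\theta$ with its first half set to zero. Then
$$\|(I-K_k)^{1/2}e'_\theta\|\ge\tfrac{\sqrt3}2-\tfrac1{\sqrt2}>0.15 .$$

Lemma A.1(b) gives $(K_k)_{ii}\ge\kappa_i$. The mean square of the left side over all $\theta$ is therefore at most $k^{-1}\sum_{k/2<i\le k}(1-\kappa_i)$. Hence there are $\lesssim\sum_{k/2<i\le k}(1-\kappa_i)$ such boxes. Sum over $j$ using Lemma A.1(c), and add the 63 boxes of level at most $5$. ∎

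For $d=\lceil B\rceil$, Lemma C.3 gives $E_d\le2\varepsilon$. Apply Lemma C.2 to a near-optimal $\Psi$, with $\Omega$ the closed hull of $X\cup\{0\}$. Lemmas C.1 and C.4 then give $\mathcal T(h,C\varepsilon)\lesssim B$. This proves the lower bounds.

### C.3 Running a Modal Filter

> **Lemma C.5.** Let $g_t=\sum_{i=1}^nR_i\lambda_i^{t-1}$ have stable poles $\Lambda$. Put $a_i=|R_i|/\sqrt{1-|\lambda_i|^2}$ and $w_i=2+\sqrt n\,a_i/\varepsilon$. Then
> $$B(\Re g,C\varepsilon)\lesssim V:=\tau(\Lambda)+\sum_i\log w_i.$$

*Proof.* **Wiring.** In the tree of boxes meeting $\Lambda$, attach pole $i$ as a leaf of weight $w_i$ to the box whose cell contains it. Link each box to its child of largest total weight. This splits the tree into paths, one ending at each pole.

Let path $i$ contain $n_i$ boxes, and let $W_i$ be the total weight under its top vertex. If it hangs from a box of level $j$, put $\Delta_i=8\cdot2^{-j}$, and let the *parent* $p(i)$ be the pole whose path contains that box. For the root path put $\Delta_i=8$. With $T_i=1/(1-|\lambda_i|)$,
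$$\sum_in_i=\tau(\Lambda),\quad T_i\Delta_i\le2^{n_i+4},\quad|\lambda_i-\lambda_{p(i)}|\le\Delta_i,\quad W_{p(i)}\ge2W_i .$$
Paths with $2^s\le W_i<2^{s+1}$ have disjoint subtrees, so there are at most $2^{-s}\sum_{w_l<2^{s+1}}w_l$ of them. Multiplying by $s+1$ and summing gives $\sum_i\log W_i\lesssim\sum_i\log w_i$.

**Recurrence.** Put
$$\eta_i=\frac1{8W_i},\qquad k_i=\max(1,\lfloor\eta_i/\Delta_i\rfloor),\qquad s_i=\eta_i\sqrt{k_i}.$$
Starting from zero, we run $\hat x_i(t)=\lambda_i\hat x_i(t-1)+v_i(t)$, parents first, and output $\Re\sum_iR_i\hat x_i$.

If $k_i=1$, cut the link to the parent. Let $v_i(t)=u_{t-1}+\xi_i(t)$, where $\xi_i(t)$ is the error from rounding $\hat x_i$ on the complex grid of step $s_i$.

Otherwise write $p=p(i)$, draw an independent uniform phase $\phi_i$ modulo $k_i$, and put $r=(t-\phi_i)\bmod k_i$. Let $m_i(t)$ be $(\lambda_i/\lambda_p)^r$ divided by its mean over a period. Then $|m_i-1|\lesssim\eta_i$ and $|\lambda_i|^r\ge1/2$. Set
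$$v_i(t)=m_i(t)v_p(t)+\xi_i(t).$$
When $r=0$, $\xi_i(t)$ is the error from rounding $\hat x_i-m_i\hat x_p$ with step $s_i$. At other times $\xi_i(t)=0$, and that difference is simply multiplied by $\lambda_i$. Thus $\hat x_i-m_i\hat x_p$ always lies on a grid of step at least $s_i/2$, determined by the time and the seed.

**Error.** The $\eta_i$ decrease geometrically along ancestors, so products of the $m_i$ are bounded and $\mathbb E|v_i(t)|^2\lesssim1$. Let $e_i(t)$ be $v_i(t)$ minus the parent's $v_p(t)$, or minus $u_{t-1}$ if $k_i=1$. Averaging over the phase gives $\mathbb E|e_i(t)|^2\lesssim\eta_i^2$.

These variables are pairwise orthogonal. Given the phases, different times involve independent centred sources. At equal times, the later-processed mode has a fresh rounding error and a factor $m_i-1$ that is centred and independent of all earlier modes.

The error $e_i$ reaches the output through the modes of $i$ and its descendants, a filter of norm at most $\varepsilon W_i/\sqrt n$. So the squared output error is $\lesssim\sum_i\eta_i^2\varepsilon^2W_i^2/n\lesssim\varepsilon^2$.

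Let $W=\sum_iw_i$, so that $\sum_ia_i\le\varepsilon W$. Restart every $P=\lceil W^2\max_iT_i\rceil$ steps. The forgotten tail has average energy at most $\varepsilon^2W^2\max_iT_i/P\le\varepsilon^2$, and $\log P\lesssim V$.

**Bits.** Given the phases, $X=(\hat x_i(t)/s_i)_i\in\mathbb R^{2n}$ is the image of the sources under a matrix $M$. The squared coefficients of $\hat x_i$ sum to
$$\lesssim T_i+\sum_js_j^2(1+T_i/k_j)\lesssim T_i,$$
where $j$ runs over $i$ and its ancestors, for which $k_j\le T_i$.

Put $\Sigma=I+MM^\top$, and test that $\|\Sigma^{-1/2}X\|\le b$ with $b^2=CV$. By (A.1), an epoch fails with probability at most $W^{-4}$, which adds $O(\varepsilon^2)$ to the squared error.

For a fixed time and seed, two possible values of $X$ differ by at least $1/2$ in the first complex coordinate where they differ. The open polydiscs of radius $1/4$ around admissible values are therefore disjoint, and they lie in the doubled ellipsoid. By volume and Hadamard's inequality, their number is at most
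$$\frac{(64b^2)^n}{n!}\sqrt{\det\Sigma}\le e^{64b^2}\prod_i\Big(1+\frac{CT_i}{s_i^2}\Big).$$
Since $T_i/s_i^2\le2T_i\Delta_i/\eta_i^3\lesssim2^{n_i}W_i^3$, this is $2^{O(V)}$. ∎

### C.4 Upper Bound

> **Lemma C.6.** Let $f\in\mathcal K_\Psi$, with $\deg\Psi=n\ge1$, and let $0<\delta\le\frac12$. There are points $z_i$ with $|\Psi(z_i)|\le\frac12$ and coefficients $c_i$ such that
> $$\Big\|f-\sum_{i=1}^nc_i\hat k_{z_i}\Big\|\le2\delta\|f\|,\qquad\sum_i|c_i|\lesssim\frac{\sqrt n\,\|f\|}{\delta^2}.$$

*Proof.* For $|\alpha|<\delta$, the function $f_\alpha=f/(1-\bar\alpha\Psi)$ is within $2\delta\|f\|$ of $f$. For all but finitely many $\alpha$, the equation $\Psi=\alpha$ has $n$ simple roots $z_i$. With $\tilde f=\bar z\bar f\Psi\in H^2$, the residue theorem gives, for every polynomial $p$,
$$\langle p,f_\alpha\rangle=\frac1{2\pi\mathrm i}\oint\frac{p\tilde f}{\Psi-\alpha}\,dz=\sum_i\frac{p(z_i)\tilde f(z_i)}{\Psi'(z_i)}.$$
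Thus $f_\alpha=\sum_ic_i\hat k_{z_i}$, where $|c_i|=|\tilde f(z_i)|/\big(|\Psi'(z_i)|\sqrt{1-|z_i|^2}\big)$.

Change variables by $\alpha=\Psi(z)$ and use $|\Psi'|\le1/(1-|z|^2)$. By (C.1) and Lemma C.1(c),
$$\int_{|\alpha|<\delta}\sum_i|c_i|\,dA\le\int_{|\Psi|\le1/2}|\tilde f|\sqrt{1-|z|^2}\,d\mu\lesssim\int_0^\infty\min\Big(n,\frac{\|f\|^2}{s^2}\Big)ds=2\sqrt n\,\|f\| .$$
Choose an $\alpha$ that is no worse than average. ∎

We now prove $B(h,C\varepsilon)\lesssim(\mathcal A+\mathcal T)(h,\varepsilon)$. We may assume $\|h\|_2>\varepsilon$.

Choose a Blaschke product $\Theta$ of degree $n$ with $\|T_\Theta^*h\|\le\varepsilon$ and $n+\ell\le2\mathcal T$. Let $\Omega$ be the closed hull of $\{0\}\cup\{|\Theta|\le\frac12\}$. Lemma C.1 gives $\tau(\Omega)\lesssim\mathcal T$.

Let $J=\lceil\log n\rceil$. For $0\le j\le J$, Lemma C.2 with $\Phi=\Theta$ gives $\Psi_j$ of degree $3\cdot2^j$, with zeros in $\Omega$, such that the projection $g_j$ of $h$ onto $\mathcal K_{\Psi_j}$ satisfies $\|h-g_j\|\lesssim E_{2^j}+\varepsilon$. In particular, $\|h-g_J\|\lesssim\varepsilon$.

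Put $g_{-1}=0$ and $\Psi_{-1}=1$. Then $f_j=g_j-g_{j-1}$ lies in $\mathcal K_{\Psi_j\Psi_{j-1}}$, and
$$\|f_j\|\lesssim\varepsilon\rho_j,\qquad\rho_j=\max(1,E_{\lfloor2^{j-1}\rfloor}/\varepsilon).$$
Apply Lemma C.6 to each $f_j$ with $\delta_j=2^{j-J-1}/\rho_j$, and add the results. This gives a modal filter with $\asymp2^J$ modes, within $C\varepsilon$ of $h$.

Its conjugated poles lie in $\{|\prod_j\Psi_j|\le\frac12\}$, so Lemma C.1 gives $\tau(\Lambda)\lesssim\mathcal T$. By concavity of the logarithm, the modes from $f_j$ contribute $\lesssim2^j(1+J-j+\log\rho_j)$ to $\sum_i\log w_i$. Since $E_d$ is nonincreasing, these contributions sum to $\lesssim n+\mathcal A$. Lemma C.5 completes the proof. ∎

## D Proofs of the Examples

### D.1 Proof of Corollary 5.1

A Cauchy matrix with nodes in disjoint real intervals of cross-ratio $\gamma$ satisfies $\sigma_{l+1}\le4e^{-\pi^2l/\ln(16\gamma)}\sigma_1$ [17]. Here $\gamma\le k$ and $\sigma_1\le\pi$.

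Put $x=\ln k$ and $n(y)=\#\{l:\sigma_l(\mathsf S_k)>e^{-y}\}$, and let $x,y\to\infty$ at comparable rates. The cited bound gives $n(y')\le xy'/\pi^2+O(x)$ for $0\le y'\le y$, and
$$\sum_l\ln(1+e^y\sigma_l)=\int_0^yn(y')\,dy'+O(x^2).$$

The left side is at least $\ln\det(I+e^yH)$, where $H=(1/(p+q))$ is the Hilbert matrix indexed by $\frac12,\dots,k-\frac12$. Expand this determinant in principal minors. The minor on $p_1<\dots<p_m$ is
$$\prod_i\frac1{2p_i}\prod_{i<l}\tanh^2\Big(\frac12\ln\frac{p_l}{p_i}\Big).$$
Let $\Delta=\pi^2/y$, and keep the minors with $\ln p_i-\sqrt x\in[i\Delta,(i+\frac12)\Delta]$, for $m\sim x/\Delta$. Each interval has $\sum1/(2p)\ge\Delta/8$.

The function $-\ln\tanh^2(s/2)$ is convex, with integral $\pi^2/2$ over $(0,\infty)$. By the midpoint inequality, the second product is at least $e^{-m\pi^2/(2\Delta)}$. Therefore
$$\ln\det(I+e^yH)\ge m\Big(\frac y2+\ln\frac\Delta8\Big)\sim\frac{xy^2}{2\pi^2}.$$
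This matches the integral of the upper bound. Since $n$ is nondecreasing, $n(y)\sim xy/\pi^2$.

With $Y=\ln(1/\varepsilon)$, scale $j$ has $x=j\ln2$ and $y=Y-x/2$. The upper bound controls the two ends of the range, so
$$N(h,\varepsilon)\sim\frac1{\pi^2\ln2}\int_0^{2Y}x\Big(Y-\frac x2\Big)dx=\frac{2Y^3}{3\pi^2\ln2}.$$
The changes of tolerance in Theorem 3.1 alter $Y$ by $O_\delta(\log Y)$. Let $\varepsilon\to0$, and then $\delta\to0$. ∎

### D.2 Proof of Corollary 5.2

Constants here may depend on $d$ and $a$. Factor $\mathsf S_k=OV_k$, where $O_{in}=L^{-1/2}e^{-ni/L}$ and $V_k=(e^{-ns/L})_{n\le d,\,0\le s<k}$. The matrix $O^\top O$ has a positive definite limit, so $\sigma_l(\mathsf S_k)\asymp\sigma_l(V_k)$. For $k\ge L$, all $d$ singular values are $\asymp\sqrt L$.

For $d\le k\le L$, a fixed invertible change of rows turns $V_k$ into $(e^{-s/L}z_s^l)_{0\le l<d}$, where $z_s=1-e^{-s/L}$. The points $z_sL/k$ lie in $[0,1]$ and are $c/k$-separated. Divide row $l$ by $\sqrt k\,(k/L)^l$. The resulting Gram matrix is bounded, and Lagrange interpolation on $\lfloor k/d\rfloor$ disjoint, well-spaced $d$-tuples bounds it below. Hence $\sigma_{l+1}\asymp\sqrt k\,(k/L)^l$.

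Up to constant factors, $\sigma_{l+1}$ is therefore counted for
$$\max(1,L\varepsilon^{1/l})\le k\le L/\varepsilon^2,$$
with lower limit $1$ when $l=0$. This gives
$$N(h,L^{-a})=\Big(2da+1+\sum_{l=1}^{d-1}\min(1,a/l)\Big)\log L+O(1).$$
The coefficient is continuous in $a$, and Theorem 3.1 changes the tolerance by a factor $L^{o(1)}$. The result follows. ∎
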